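# Private Everlasting Prediction with Nearly Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A private everlasting predictor receives one labeled sample and then classifies an unbounded stream of queries, with differential privacy for both the sample and the queries [Naor et al., NeurIPS 2023]. For a general class of VC dimension $d$, the known construction uses $\tilde O(d^2/(\alpha\varepsilon^2))$ examples and enumerates exponentially many hypotheses. Naor et al. asked whether the dependence on $d$ can be made linear, and whether the construction can be made efficient.

We give a private everlasting predictor for every VC class that uses $\tilde O(d/(\alpha\varepsilon^2))$ examples and runs in polynomial time given an oracle for non-private empirical risk minimization. Its dependence on $d$ and on the error $\alpha$ is optimal up to logarithmic factors. We also exhibit classes that require $\Omega(d/(\alpha\varepsilon^{3/2}))$ examples. Everlasting prediction is therefore strictly harder than answering one query privately, for which $\tilde O(d/(\alpha\varepsilon))$ examples suffice.

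## 1 Introduction

In the PAC model [Valiant 1984], a class $C$ of VC dimension $d$ can be learned to error $\alpha$ from about $d/\alpha$ labeled examples. When the examples describe individuals, one may also ask that the published hypothesis be differentially private [Dwork et al. 2006; Kasiviswanathan et al. 2008]. This can be impossible even for $d=1$: thresholds over an infinite domain have no private learner [Bun et al. 2015; Alon et al. 2019].

**Private prediction.** Dwork and Feldman [2018] avoided this barrier by keeping the hypothesis secret and releasing only a predicted label. One such prediction costs $\tilde\Theta(d/(\alpha\varepsilon))$ examples, but composition over $T$ predictions multiplies the cost by $\sqrt T$. Naor, Nissim, Stemmer and Yan [2023] removed the dependence on $T$. Their *private everlasting predictor* retrains itself on the queries, and protects the queries as well. Its sample complexity is $\tilde O(d^2/(\alpha\varepsilon^2))$, in the form stated by Stemmer [2024]; the first version has $\alpha^3$ in place of $\alpha$.

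The square comes from the retraining. A sample of size $n$ trains about $n/d$ classifiers on disjoint parts, and their noisy vote can answer about $(n/d)^2$ queries. These queries can replace the sample only if $n\gtrsim d^2$. Moreover, before they are reused they are relabeled by a procedure that lists all dichotomies of $C$ on them. Naor et al. left open whether the quadratic sample size and the exponential running time can be avoided.

### 1.1 Our contributions

**A predictor with nearly linear sample complexity.** One algorithm answers the first question and, given an empirical risk minimization (ERM) oracle, the second.

**Theorem 1.1** (informal version of Theorem 5.1). *Every class of VC dimension $d$ has a private everlasting predictor with sample complexity $\tilde O(d/(\alpha\varepsilon^2))$. It runs in polynomial time given an ERM oracle for the class.*

The main step is an algorithm that answers about $n^2/d$ queries from $n$ examples, in place of $n^2/d^2$. The construction has three parts.

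- **Classifiers with small covariance.** We train many classifiers, called *teachers*, on overlapping random subsamples. Each solves a strongly convex problem over the convex hull of $C$. Two teachers may disagree on many queries, but the covariance matrix of their vector of votes has small operator norm, with no explicit dependence on $d$.

- **Online aggregation.** One training example affects only a small fraction of the teachers. When the covariance is small, a robust mean of the votes therefore has small $\ell_2$ sensitivity over the whole stream. We compute such a mean online with a convex program. The value of the same program drives a private stopping rule, which makes privacy hold for arbitrary data and adaptive queries.

- **Retraining without relabeling.** Repeating this procedure makes the sample grow doubly exponentially. Once it is polynomially large, we switch to least squares over the convex hull. The noisy answers are then unbiased labels for a function in the hull, so they can be reused forever as they are.

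**A lower bound.** The dependence on $\varepsilon$ cannot be reduced to that of a single prediction.

**Theorem 1.2** (informal version of Theorem 6.1). *For every $d$, some class of VC dimension $d$ requires $\Omega(d/(\alpha\varepsilon^{3/2}))$ examples for private everlasting prediction. For $d=1$ it is the class of thresholds.*

### 1.2 Related work

**Everlasting prediction.** The model, and the idea of turning answered queries into the next training set, are due to Naor et al. [2023]. Their relabeling step comes from Beimel et al. [2021]. Stemmer [2024] gave efficient predictors with sample complexity nearly linear in the VC dimension for axis-aligned rectangles and decision stumps. His predictors also withstand poisoned queries. To our knowledge, the quadratic bound has remained the best one for general classes.

**Prediction with unprotected queries.** Bassily et al. [2018] and Nandi and Bassily [2020] studied i.i.d. queries that need no protection. The latter answer any number of them with a sample that scales as $d^{3/2}$, also in the agnostic setting. Yan [2026] answers $T$ oblivious adversarial queries with $\tilde O(d^{3.5}\log^{3.5}T)$ examples, and names $\tilde O(d)$ for i.i.d. queries as a target. Theorem 1.1 reaches this target in the realizable setting.

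**Sources of the techniques.** Teacher ensembles go back to subsample-and-aggregate [Nissim et al. 2007; Papernot et al. 2017]. Block et al. [2024] obtain stability by strongly convex regularization over the convex hull, measured on *public* unlabeled points. Our covariance bound uses a matrix version of the backward and forward martingale argument of Aden-Ali et al. [2023].

Online robust mean estimation with a logarithmic loss is due to Kane et al. [2024], and our dyadic argument parallels theirs. We replace their filter by a convex program because we need a score of low sensitivity. Related ideas appear in propose-test-release [Dwork and Lei 2009], in stabilized convex relaxations [Kothari et al. 2022], and in the common-neighbor weights of FriendlyCore [Tsfadia et al. 2022]. The lower bound begins with a Ramsey reduction in the style of Alon et al. [2019].

### 1.3 Discussion and open problems

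1. Our upper and lower bounds differ by a factor $\varepsilon^{-1/2}$, apart from logarithms. We do not know the correct exponent. The power of the logarithm in the upper bound is large, and we have not optimized it.
2. Some computational assumption on $C$ is necessary, since an efficient predictor is also an efficient learner. Our oracle must handle samples that are inconsistent with $C$. We do not know whether a realizable PAC learner would suffice.
3. As in Naor et al. [2023], accuracy is guaranteed for i.i.d. queries. A nearly linear bound for general classes in the poisoning model of Stemmer [2024] remains open.

## 2 Preliminaries

Throughout, $0<\alpha,\beta,\delta\le 1/16$, $0<\varepsilon\le1$, $d=\mathrm{VC}(C)\ge1$ and
$$\lambda=\ln\frac{d}{\alpha\beta\varepsilon\delta}.$$
The notation $\tilde O$ hides powers of $\lambda$. We make the usual measurability assumptions. Running times count arithmetic operations, noise samples, oracle calls and concept evaluations at unit cost.

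### 2.1 Preliminaries from differential privacy

Random variables $U_0,U_1$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[U_b\in E]\le e^\varepsilon\Pr[U_{1-b}\in E]+\delta$ for all events $E$ and both $b$. This relation is preserved by post-processing and by mixtures, and its parameters add under sequential adaptive composition. The two ends of a chain of $r$ such relations are $(r\varepsilon,re^{r\varepsilon}\delta)$-indistinguishable. We also use the standard adaptive Gaussian mechanism.

**Lemma 2.1.** *Consider two processes $b=0,1$ that output $\mu^b_t+N_t$ at step $t$, where $\mu_t^b$ is a function of the history and $N_t\sim\mathcal N(0,\sigma^2)$ is fresh. They may also output variables whose conditional law does not depend on $b$. Suppose that $\sum_t(\mu^0_t-\mu^1_t)^2\le\Delta^2$ on every history and that $\sigma\ge2\Delta\sqrt{\ln(1/\delta)}/\varepsilon$. Then the histories are $(\varepsilon,\delta)$-indistinguishable.*

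*Proof.* Let $r=\Delta^2/\sigma^2$. The log-likelihood ratio is at most $r/2$ plus a martingale with conditionally Gaussian increments of total variance at most $r$. It exceeds $\varepsilon$ with probability at most $\exp(-(\varepsilon-r/2)^2/(2r))\le\delta$. ∎

### 2.2 Preliminaries from PAC learning

Let $C\subseteq\{0,1\}^X$, and let $\mathrm{conv}(C)$ be the set of finite convex combinations of concepts. By Sauer's lemma, $C$ induces at most $(r+1)^d$ labelings on $r$ points.

Fix a distribution $\mathcal D$ on $X$ and a target $c\in C$. Norms of functions on $X$ are taken under $\mathcal D$, and the *error* of $h$ is $\|h-c\|_1$. An *$\eta$-noisy sample* consists of i.i.d. pairs $(x,y)\in X\times\{0,1\}$ with $x\sim\mathcal D$ and $\Pr[y\ne c(x)]\le\eta$. To *round* a real number $Y$ is to replace it by $\mathbb 1[Y\ge1/2]$.

An *ERM oracle* is a deterministic procedure that takes points $x_i$ and real weights $w_i$ and returns an $h\in C$ minimizing $\sum_iw_ih(x_i)$.

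### 2.3 Preliminaries from private prediction

An *interface* receives a database of labeled records and then answers queries one at a time. It fixes the answer rule of each round before seeing that round's query. Our intermediate interfaces give real answers, and the final predictor rounds them.

**Definition 2.2** [Naor et al. 2023]. Consider an adversary who chooses the database and, adaptively, the queries. At most once, it supplies two versions of one input, which may be a record or a query. This is the *challenge*, and the interface receives version $b$. The adversary's view consists of its coins and all answers except the answer to a challenge query. The interface is *$(\varepsilon,\delta)$-private* if the views for $b=0$ and $b=1$ are $(\varepsilon,\delta)$-indistinguishable for every adversary and every finite number of rounds.

An *$(\alpha,\beta,\varepsilon,\delta,n)$-private everlasting predictor* for $C$ is an $(\varepsilon,\delta)$-private interface with Boolean answer rules $h_0,h_1,\dots$ and the following property. For every $\mathcal D$ and $c\in C$, given $n$ i.i.d. examples labeled by $c$ and i.i.d. queries from $\mathcal D$, with probability at least $1-\beta$ every $h_t$ has error at most $\alpha$.

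## 3 Towards an efficient predictor

A *chain* runs interfaces $\mathcal A_1,\mathcal A_2,\dots$ in succession. The database of $\mathcal A_{i+1}$ consists of the query–answer pairs of $\mathcal A_i$, possibly with the answers rounded. The chain may be infinite, or its last member may run forever.

**Lemma 3.1.** *If each $\mathcal A_i$ is $(\varepsilon,\delta_i)$-private, then the chain is $(2\varepsilon,2\sum_i\delta_i)$-private.*

As a warmup we build a chain that is efficient but needs a large sample. It will be the last stage of the main construction.

> **Algorithm `SelfDistill`.** For a large constant $K$, let $m=\lceil Kd\lambda/\alpha^2\rceil$ and $k=\lceil Km\lambda^2/\varepsilon^2\rceil$. Put $m_i=2^im$, $k_i=4^ik$, $T_i=k_{i+1}m_{i+1}$ and $\delta_i=\delta/2^{i+1}$. The input has $n^*=k_1m_1$ records. For $i=1,2,\dots$:
>
> 1. Split the database into $k_i$ blocks of size $m_i$. On each block, minimize the mean squared error over $\mathrm{conv}(C)$ to within $m_i^{-1/2}$. Let $\bar f_i$ be the average of the $k_i$ solutions.
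> 2. Answer each of the next $T_i$ queries $x$ by $\bar f_i(x)+\mathcal N(0,\sigma_i^2)$, where $\sigma_i=4\sqrt{T_i\ln(1/\delta_i)}/(\varepsilon k_i)$.
> 3. Take these queries, with their unrounded answers, as the next database.

**Theorem 3.2.** *`SelfDistill` is $(\varepsilon,\delta)$-private, and $n^*=\tilde O(d^2/(\alpha^4\varepsilon^2))$. Given an $(\alpha/256)$-noisy sample and i.i.d. queries, with probability at least $1-\beta$ all its rounded answer rules have error at most $\alpha$.*

Both statements are proved in Appendix A.

## 4 Tools from prior works

**Algorithm `AboveThreshold`** [Dwork and Roth 2014, Theorem 3.23]. This algorithm adds $\mathrm{Lap}(2)$ noise to a threshold, adds fresh $\mathrm{Lap}(4)$ noise to each score in a sequence, and stops when a noisy score first reaches the noisy threshold. If two score sequences differ by at most $1$ in each position, the stopping times are $(1,0)$-indistinguishable.

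**Matrix martingales.** We use the following consequence of the method of Tropp [2011].

**Lemma 4.1.** *Let $X_1,X_2,\dots$ be adapted symmetric $D\times D$ matrices with $0\preceq X_s\preceq I$, and let $\bar X_s$ be the conditional mean of $X_s$ given the past. Each of the following holds simultaneously for all $t$ with probability at least $1-De^{-\tau}$:*
$$\sum_{s\le t}X_s\preceq2\sum_{s\le t}\bar X_s+\tau I,\qquad\qquad\sum_{s\le t}\bar X_s\preceq2\sum_{s\le t}X_s+2\tau I.$$

*Proof.* Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}$ for fixed symmetric $H$ and random symmetric $Y$ [Tropp 2011]. Conditionally on the past, $\log\mathbb Ee^{X_s}\preceq2\bar X_s$ and $\log\mathbb Ee^{-X_s}\preceq-\bar X_s/2$. Hence $\operatorname{tr}\exp\sum_s(X_s-2\bar X_s)$ and $\operatorname{tr}\exp\sum_s(\bar X_s/2-X_s)$ are nonnegative supermartingales starting at $D$. Apply Ville's inequality. ∎

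**The Poincaré inequality.** A Lipschitz function $F$ on $[0,1]^D$ is differentiable almost everywhere, and $\operatorname{Var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$ for uniform $\xi$.

**Convex optimization.** Consider a sum of $r$ convex quadratics in values $f(x_i)$, each with leading coefficient at most $1$. The Frank–Wolfe method minimizes it over $\mathrm{conv}(C)$ to within $\gamma$ using $O(r/\gamma)$ ERM calls [Jaggi 2013].

## 5 A generic construction

We first describe `FastPhase`, which answers $T\ge n$ queries from $n$ records with Boolean labels and noise level $\eta\in(0,1)$. It requires
$$n^2\ \ge\ K_0\,\frac{T\,d\,L^{10}}{\eta\,\varepsilon^2},\qquad\text{where } L=\ln\frac{100T}{\beta\delta}.\tag{1}$$
Its parameters are
$$B=\frac Tn,\quad q=\frac1{128000L},\quad m=\Big\lceil\frac{dL}{q\eta}\Big\rceil,\quad g=1+\Big\lceil\frac{e^2}\varepsilon\Big\rceil,\quad k=\Big\lfloor\frac n{4gm}\Big\rfloor,\quad M=T,\quad\Lambda=K_1BL^4.$$
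Here $K_1$ is a large absolute constant, and $K_0$ is large relative to $K_1$. Condition (1) implies
$$k=\Omega(K_0\,gBL^8),\qquad gk\ge \frac n{8m},\qquad T\ge \frac{K_0L^{10}}{\eta}.\tag{2}$$

**Teachers.** A *block* has $4m$ records. The first $2m$ are written $(a_i,y_i)$. The other $2m$ lose their labels and are written $v_1,\dots,v_{2m}$.

A teacher is specified by a seed $\xi\in[0,1]^{4m}$, with one coordinate per record. A record $u$ receives the weight
$$\omega_u=\min\{1,\max\{0,2-2\xi_u/q\}\}.$$
For $m<s\le2m$ and $x\in X$, let $p_s(x)=f(x)$, where $f\in\mathrm{conv}(C)$ minimizes
$$\sum_{i\le2m}\omega_{a_i}^2\big(10|f(a_i)-y_i|+f(a_i)^2\big)+\sum_{i<s}\omega_{v_i}^2f(v_i)^2+f(x)^2.\tag{3}$$
By strong convexity, the values of $f$ at points of positive weight are unique. Put $p=\frac1m\sum_sp_s$.

The teacher's *vote* $\hat p(x)\in[0,1]$ approximates $p(x)$ to within $1/T$. It is computed by deleting the terms of weight zero and solving each problem (3) to within $T^{-2}$ by Frank–Wolfe. In particular, it does not depend on the records of weight zero.

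**Aggregation.** Each block has $M$ teachers. Let $z(x)\in[0,1]^M$ be their votes on $x$. For vectors indexed by teachers and matrices indexed by pairs of teachers, $\langle\cdot,\cdot\rangle_M$ denotes the *average* of the entrywise products, and $\|\cdot\|_M$ is the associated norm. We write $\mathbf 1$ for an all-ones vector or matrix.

Given a list $Q$ of points, let $Z_i\in\mathbb R^Q$ be the votes of teacher $i$ on $Q$. Call $W\in[0,1]^{M\times M}$ *feasible for $Q$* if
$$\Sigma_Q(W):=\frac1{M^2}\sum_{i,i'}W_{ii'}(Z_i-Z_{i'})(Z_i-Z_{i'})^\top\preceq\Lambda I.$$
The feasible set is convex, contains $0$, and shrinks as $Q$ grows. From $W$ we derive teacher weights
$$\psi_i=\max\Big\{0,\ \frac4M\sum_{i'}W_{ii'}-3\Big\},\qquad\pi(W)=\frac\psi{\langle\psi,\mathbf 1\rangle_M},$$
with $\pi(W)=\mathbf 1$ if $\psi=0$.

> **Algorithm `FastPhase`.**
>
> 1. Split the first $4gkm$ records into consecutive groups of $g$, and retain one uniformly random record from each. Split the retained records into $k$ blocks of size $4m$.
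> 2. For each block $j$, draw $M$ independent uniform seeds and start an empty list $Q_j$. Let $z_j(x)$ denote the block's votes. Start `AboveThreshold` with threshold $20L$.
> 3. For $t=1,\dots,T$:
>    - (a) For each $j$, let $W_j$ be the matrix nearest to $\mathbf 1$ that is feasible for $Q_j$.
>    - (b) Give `AboveThreshold` the score $\kappa_t=\max_j\|\mathbf 1-W_j\|_M^2/(8q)$. If it stops, answer $0$ in this and all remaining rounds.
>    - (c) Draw $N_t\sim\mathcal N(0,1/(64L))$. Receive $x_t$ and answer $\frac1k\sum_j\langle\pi(W_j),z_j(x_t)\rangle_M+N_t$.
>    - (d) With probability $1/g$, append $x_t$ to a uniformly random list $Q_j$. Otherwise append it to no list.

> **Algorithm `LinearPEP`.** Let $n^*$ be the input size of `SelfDistill` with parameters $(\alpha,\beta/2,\varepsilon/2,\delta/4)$. For a large constant $K_2$, set
> $$R=\lceil\log_2\log_2n^*\rceil,\qquad n_i=2^{2^i}\Big\lceil\frac{K_2\,d\lambda^{23}}{\alpha\varepsilon^2}\Big\rceil,\qquad\eta_i=2^{-13(R-i)}\frac\alpha{256}.$$
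> The input has $n_0$ records. All answers are rounded before release.
>
> 1. For $i=0,\dots,R-1$, run `FastPhase` with $n=n_i$, $T=n_{i+1}$, noise level $\eta_i$, confidence parameter $\beta/(2R)$ and privacy parameters $(\varepsilon/2,\delta/(4R))$. Its queries and rounded answers form the next database.
> 2. Run `SelfDistill`, with the parameters above, on the first $n^*$ records of the last database.

**Theorem 5.1.** *For every class $C$ of VC dimension $d$, `LinearPEP` is an $(\alpha,\beta,\varepsilon,\delta,n_0)$-private everlasting predictor, where*
$$n_0=O\Big(\frac d{\alpha\varepsilon^2}\,\log^{23}\frac d{\alpha\beta\varepsilon\delta}\Big).$$
*Given an ERM oracle, it answers the $t$-th query in time polynomial in $t$ and $n_0$.*

Appendix E derives the theorem from the next two statements, which are proved in Appendices C and D.

**Theorem 5.2** (accuracy of `FastPhase`). *Assume (1), an $\eta$-noisy sample and i.i.d. queries. Let $P:X\to[0,1]$ be the plain average of the votes of all $kM$ teachers. With probability at least $1-\beta$:*

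*(a) $\Pr_{x\sim\mathcal D}[\,|P(x)-c(x)|\ge1/4\,]\le6400\eta$;*

*(b) in every round $t$, the answer rule is $x\mapsto P(x)+N_t$, and $|N_t|<1/4$.*

**Claim 5.3** (privacy of `FastPhase`). *Under (1), `FastPhase` is $(\varepsilon,\delta)$-private.*

## 6 A lower bound

Let $C_d$ consist of the functions $x\mapsto|\{i\le d:\theta_i\le x\}|\bmod2$ on $\mathbb N$, where $\theta_1,\dots,\theta_d\in\mathbb N\cup\{\infty\}$. These functions start from $0$ and switch value at most $d$ times, so $\mathrm{VC}(C_d)=d$.

**Theorem 6.1.** *Let $\alpha\le1/20$, $\beta\le1/16$, $\varepsilon\le2^{-10}$ and $\delta\le\varepsilon^2$. Every $(\alpha,\beta,\varepsilon,\delta,n)$-private everlasting predictor for $C_d$ has $n=\Omega(d/(\alpha\varepsilon^{3/2}))$.*

The proof, in Appendix F, first reduces to algorithms that see only the order of their inputs. Privacy of the queries then forces the average answers on two adjacent runs of about $1/\varepsilon$ points to differ by $O(\sqrt\varepsilon)$. The answers therefore need $\Omega(\varepsilon^{-3/2})$ points to follow each switch of the target.

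## A Proofs for Section 3

**Proof of Lemma 3.1.** Let $E$ be a set of views, and let $F_i$ be the event that the challenge is a query to $\mathcal A_i$. The view determines whether $F_i$ occurs.

The two executions are identical until the challenge. Condition on a challenge-free history up to the start of $\mathcal A_i$. The views of $\mathcal A_i$ are then $(\varepsilon,\delta_i)$-indistinguishable. Given such a view in $F_i$, all but one record of the next database are fixed. Whatever the law of the hidden record, the views of $\mathcal A_{i+1}$ are $(\varepsilon,\delta_{i+1})$-indistinguishable. The view of $\mathcal A_{i+1}$ determines the database of $\mathcal A_{i+2}$, so the rest is post-processing. Hence
$$\Pr\nolimits_0[E\cap F_i]\le e^{2\varepsilon}\Pr\nolimits_1[E\cap F_i]+\delta_i+\delta_{i+1}.$$
A challenge in the initial database similarly contributes an additive $\delta_1$, and challenge-free views have the same law in both executions. Sum over these disjoint cases. The other direction is symmetric. ∎

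**Proof of Theorem 3.2.** One record changes $\bar f_i$ by at most $1/k_i$ at each point, and a query affects no other answer in its own phase. By Lemma 2.1 with $\Delta=\sqrt{T_i}/k_i$, phase $i$ is $(\varepsilon/2,\delta_i)$-private. Lemma 3.1 gives privacy.

For accuracy, let $\bar f_0(x)=\mathbb E[y\mid x]$ for the input sample. Then $\|\bar f_0-c\|_2^2\le\|\bar f_0-c\|_1\le\alpha/256$. Conditionally on $\bar f_{i-1}$, the records of phase $i$ are i.i.d., with $\mathbb E[y\mid x]=\bar f_{i-1}(x)$ and $\mathbb Ey^2\le2$.

Up to a term independent of $f$, the squared loss is $f(x)^2-2yf(x)$. For $f\in\mathrm{conv}(C)$, the function $f^2$ is a convex combination of products $hh'$ of concepts, and $yf$ is a convex combination of functions $yh$. Symmetrization, Sauer's lemma and Massart's finite class lemma therefore bound the expected uniform deviation of this loss on a block by $O(\sqrt{d\ln m_i/m_i})$. So each block's solution $f$ satisfies
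$$\mathbb E\|f-\bar f_{i-1}\|_2^2\le\operatorname{dist}(\bar f_{i-1},\mathrm{conv}(C))^2+O\big(\sqrt{d\ln m_i/m_i}\big).$$
The squared distances $\|f-\bar f_{i-1}\|_2^2$ of the different blocks are independent and lie in $[0,1]$. By Hoeffding's inequality and convexity, except with probability $e^{-2k_i/m_i}\le\beta/2^{i+1}$,
$$\|\bar f_i-\bar f_{i-1}\|_2\le\operatorname{dist}(\bar f_{i-1},\mathrm{conv}(C))+O\big((d\ln m_i/m_i)^{1/4}\big).$$
The first term is at most $\sqrt\alpha/16$ for $i=1$, and it is zero for $i>1$. The second terms sum to at most $\sqrt\alpha/8$ when $K$ is large. Thus $\|\bar f_i-c\|_2\le\sqrt\alpha/4$ for all $i$, and $|\bar f_i-c|\ge1/4$ on a set of measure at most $\alpha$.

Finally, $\sigma_i^{-2}=\Omega(K\lambda2^i/i)$ and $\ln T_i=O(i+\lambda+\ln K)$. For large $K$, all the noise values of phase $i$ are smaller than $1/4$ in absolute value, except with probability $\beta/2^{i+1}$. A union bound over $i$ finishes the proof. ∎

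## B Technical facts about the teachers

Let $\Gamma=24/q=O(L)$. Call a record $u$ *full* if $\xi_u<q/2$. A full record has weight $1$ throughout a neighborhood of $\xi$.

**Claim B.1.** *Fix an objective of the form $\sum_u\omega_u^2\phi_u(f(u))$ with terms as in (3). Let $f,f'$ minimize it over $\mathrm{conv}(C)$ for weights $\omega,\omega'$. Then*
$$\sum_{u:\ \omega_u=\omega'_u=1}(f(u)-f'(u))^2\le144\,\|\omega-\omega'\|^2.$$
*In particular, $p_s(x)$ is a $\Gamma$-Lipschitz function of the seed.*

*Proof.* On $[0,1]$, each $\phi_u$ is a quadratic with leading coefficient $1$ and derivative at most $12$ in absolute value. Let $\Delta_u=f'(u)-f(u)$, and let $t_u$ be the derivative of $\phi_u$ at the midpoint of $f(u)$ and $f'(u)$. The two first-order optimality conditions are
$$\sum_u\omega_u^2(t_u-\Delta_u)\Delta_u\ge0,\qquad\sum_u\omega_u'^2(t_u+\Delta_u)\Delta_u\le0.$$
Subtracting and applying Cauchy–Schwarz gives
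$$S:=\sum_u(\omega_u^2+\omega_u'^2)\Delta_u^2\le\sum_u(\omega_u-\omega'_u)(\omega_u+\omega'_u)t_u\Delta_u\le12\|\omega-\omega'\|\sqrt{2S}.$$
So $S\le288\|\omega-\omega'\|^2$, which proves the inequality. The weights are $(2/q)$-Lipschitz in the seed. ∎

**Claim B.2.** *For an $\eta$-noisy block and a uniform seed, $\mathbb E\|\hat p-c\|_1\le50\eta$.*

*Proof.* Define
$$\Xi=\sup_{f\in\mathrm{conv}(C)}\sum_{i\le2m}\Big(\omega_{v_i}^2|f(v_i)-c(v_i)|-2\omega_{a_i}^2|f(a_i)-c(a_i)|\Big).$$
The sum is affine in $f$, so the supremum may be taken over $C$. Swap each $a_i$ with $v_i$, together with their seeds, independently with probability $1/2$. This preserves the law of $\Xi$. For $t,t'\in[0,1]$ and $\mu=4/9$,
$$\tfrac12\big(e^{\mu(t-2t')}+e^{\mu(t'-2t)}\big)\le\exp\big(-\mu(t+t')/2+9\mu^2(t-t')^2/8\big)\le1.$$
By Sauer's lemma, $\mathbb Ee^{\mu\Xi}\le(4m+1)^d$. Hence $\mathbb E\Xi\le\frac94dL$.

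Fix $s$. Let $f$ minimize (3) with its last term replaced by $\omega_{v_s}^2f(v_s)^2$, and put
$$E_A=\sum_{i\le 2m}\omega_{a_i}^2|f(a_i)-c(a_i)|,\quad E_V=\sum_{i\le s}\omega_{v_i}^2|f(v_i)-c(v_i)|,\quad E_0=\sum_{i\le 2m}\omega_{a_i}^2|y_i-c(a_i)|.$$
Compare the objective at $f$ and at $c$, using $c^2-f^2\le2|f-c|$. This gives $10(E_A-E_0)\le10E_0+2E_A+2E_V$. Also $E_V\le2E_A+\Xi$. Together these imply $E_V\le10E_0+2\Xi$. Note that $\mathbb EE_0\le2mq\eta$.

When $v_s$ is full, $f(v_s)=p_s(v_s)$. Since $v_1,\dots,v_s$ are exchangeable together with their seeds,
$$\frac q2\,\mathbb E\|p_s-c\|_1=\mathbb E\big[\mathbb 1[v_s\text{ full}]\,|f(v_s)-c(v_s)|\big]\le\frac{\mathbb EE_V}s\le20q\eta+\frac{9dL}{2m}.$$
Thus $\mathbb E\|p_s-c\|_1\le49\eta$. Average over $s$ and add the numerical error $1/T\le\eta$. ∎

**Claim B.3.** *Consider an i.i.d. block, $M$ independent uniform seeds, and a list $Q$ of $r\le\min\{18Bm,T\}$ fresh i.i.d. points. Then $\mathbf 1$ is feasible for $Q$ with probability at least $1-4e^{-3L}$.*

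*Proof.* First take a single uniform seed $\xi$. Let $J_s(x)=\nabla_\xi p_s(x)\in\mathbb R^{4m}$ and $J=\frac1m\sum_sJ_s$. By Claim B.1 and Fubini's theorem, the gradients used below exist almost surely and have norm at most $\Gamma$. For $m<s\le 2m$ set
$$X_s=\Gamma^{-2}\,\mathbb 1[v_s\text{ full}]\,J_s(v_s)J_s(v_s)^\top.$$
Each use of Lemma 4.1 below has $\tau=5L$ and dimension at most $T$, so it fails with probability at most $e^{-4L}$.

*Step 1: exposing the points backwards.* Condition on the labeled records, on their seeds, and on the unordered set of pairs $(v_i,\xi_{v_i})$. These pairs are almost surely distinct. For this step, index gradient coordinates by the pairs themselves, which only conjugates $\sum_sX_s$ by a permutation matrix. Expose the pairs in positions $2m,2m-1,\dots$. The matrices $X_s$ are adapted to this order, because (3) is symmetric in the first $s-1$ pairs.

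Just before position $s$ is exposed, we know the set of the first $s$ pairs. Consider the minimizer for the labeled records and these $s$ weighted points, and let $F$ be its vector of values on the full points among the $s$. By Claim B.1, the Jacobian of $F$ with respect to the seed has operator norm at most $\Gamma$. If a full point is placed in position $s$, then $J_s(v_s)$ is exactly its row of this Jacobian. Each pair is placed there with probability $1/s$, so the conditional mean of $X_s$ is at most $I/s$. Since $\sum_{m<s\le2m}1/s\le1$, Lemma 4.1 gives
$$\sum_sX_s\preceq(2+\tau)I.$$

*Step 2: exposing the points forwards.* Now condition only on the labeled records and their seeds, and expose the pairs in their natural order. The conditional mean of $X_s$ is $\frac q{2\Gamma^2}\mathbb E_x[J_s(x)J_s(x)^\top]$, where $x\sim\mathcal D$. The second inequality of Lemma 4.1, Step 1 and convexity give
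$$\mathbb E_x[J(x)J(x)^\top]\preceq\frac1m\sum_s\mathbb E_x[J_s(x)J_s(x)^\top]\preceq\frac{2\Gamma^2(4+4\tau)}{qm}I=O(L^4/m)\,I.$$
One more application, to the fresh points of $Q$, gives
$$\Psi:=\Big\|\sum_{x\in Q}J(x)J(x)^\top\Big\|=O(rL^4/m+\Gamma^2\tau)=O(BL^4).$$
The total failure probability so far is at most $3e^{-4L}$.

*Step 3: from gradients to covariance.* By Markov's inequality, with probability at least $1-3e^{-3L}$ over the block and $Q$, the last bound fails for at most an $e^{-L}$ fraction of seeds. Fix such a block and list. Since $\Psi\le\Gamma^2T$ always, $\mathbb E_\xi\Psi=O(BL^4)$.

Let $Y=(p(x))_{x\in Q}$ and $\bar Y=\mathbb E_\xi Y$. For every unit vector $\theta\in\mathbb R^Q$, the Poincaré inequality gives
$$\operatorname{Var}_\xi(\theta^\top Y)\le\mathbb E_\xi\Big\|\sum_{x\in Q}\theta_xJ(x)\Big\|^2\le\mathbb E_\xi\Psi=O(BL^4).$$
The $M$ teachers give independent copies $Y_i$ of $Y$, with $\|Y_i-\bar Y\|^2\le r\le M$. By Lemma 4.1,
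$$\frac1M\sum_i(Y_i-\bar Y)(Y_i-\bar Y)^\top\preceq O(BL^4)\,I.$$
The actual votes satisfy $\|Z_i-Y_i\|\le1$, and $\Sigma_Q(\mathbf 1)\preceq\frac2M\sum_i(Z_i-\bar Y)(Z_i-\bar Y)^\top$. Hence $\Sigma_Q(\mathbf 1)\preceq\Lambda I$ for large $K_1$. ∎

The last fact is deterministic and holds for arbitrary votes. Let $G(W)$ denote the support of $\pi(W)$.

**Claim B.4.** *Let $W,W'$ be feasible for $Q$ and within $1/20$ of $\mathbf 1$ in $\|\cdot\|_M$. Then:*

*(a) $|G(W)|\ge4M/5$, the entries of $\pi(W)$ lie in $[0,5/4]$, and $\|\pi(W)-\pi(W')\|_M\le12\|W-W'\|_M$;*

*(b) every zero-sum vector $\chi$ supported on $G=G(W)\cup G(W')$ satisfies $\sum_{x\in Q}\langle\chi,z(x)\rangle_M^2\le16\Lambda\|\chi\|_M^2$.*

*Proof.* (a) The entries of $\psi$ lie in $[0,1]$, and their average is at least $1-4/20$. Also $\|\psi-\psi'\|_M\le4\|W-W'\|_M$. Normalization increases this distance by a factor of at most $\frac54+\frac{25}{16}<3$.

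(b) Let $U$ be the entrywise maximum of $W$ and $W'$, so that $\Sigma_Q(U)\preceq2\Lambda I$. Fix a unit vector $\theta\in\mathbb R^Q$ and put $\zeta_i=\theta^\top Z_i$. Rows of $U$ indexed by $G$ have average at least $3/4$. So for $i,i'\in G$ we have $\frac1M\sum_l\min(U_{il},U_{i'l})\ge\frac12$, and therefore
$$(\zeta_i-\zeta_{i'})^2\le\frac4M\sum_l\big(U_{il}(\zeta_i-\zeta_l)^2+U_{i'l}(\zeta_{i'}-\zeta_l)^2\big).$$
Summing gives $M^{-2}\sum_{i,i'\in G}(\zeta_i-\zeta_{i'})^2\le16\Lambda$. Since $|G|\ge M/2$, it follows that $\frac1M\sum_{i\in G}(\zeta_i-\bar\zeta)^2\le16\Lambda$, where $\bar\zeta$ is the mean over $G$. As $\chi$ sums to zero, Cauchy–Schwarz gives $\langle\chi,\zeta\rangle_M^2\le16\Lambda\|\chi\|_M^2$. Maximize over $\theta$. ∎

## C Accuracy of `FastPhase`: proof of Theorem 5.2

Let $P_j$ be the average vote of block $j$. The $P_j$ are independent. By Claim B.2 and Markov's inequality, each has error above $800\eta$ with probability at most $1/16$. By Hoeffding's inequality, at most $k/8$ of them do, except with probability $e^{-k/128}\le e^{-L}$. In that case
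$$|P-c|\le\frac18+\frac1k\sum_{j:\ \|P_j-c\|_1\le800\eta}|P_j-c|$$
pointwise, and Markov's inequality gives (a).

The choices in Step 3(d) can be drawn in advance, independently of the points. By Lemma 4.1 in dimension one and by (2), every final list has size at most $2T/(gk)+2L\le18Bm$, except with probability $ke^{-2L}$. By Claim B.3, $\mathbf 1$ is then feasible for all final lists, except with probability $4ke^{-3L}$. It is then also feasible for all their prefixes. So $W_j=\mathbf 1$ and $\kappa_t=0$ throughout.

Except with probability $(T+1)e^{-2L}$, all Laplace variables have absolute value at most $8L$, and then `AboveThreshold` does not stop. Finally, $\Pr[|N_t|\ge1/4]\le2e^{-2L}$ for each $t$. This gives (b). The failure probabilities total at most $5e^{-L}\le\beta$. ∎

## D Privacy analysis: proof of Claim 5.3

Fix the adversary's coins. We first compare two *worlds* of either of the following kinds.

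- **(R)** The records retained in Step 1 are fixed and differ in one position, in block $j^*$. There is no challenge query.
- **(Q)** The retained records are fixed and identical, and both worlds receive the same version of the challenge query. One world appends it to $Q_{j^*}$, and the other appends it to no list.

**Claim D.1.** *In both cases the adversary's views are $(2,\delta)$-indistinguishable.*

*Proof.* Use the same seeds in both worlds. In case (R), call a teacher *affected* if it gives the changed record positive weight. At most $2qM$ teachers are affected, except with probability $e^{-qM/3}\le e^{-L}$. Fix seeds for which this holds. In case (Q) no teacher is affected.

Consider the *free run*, in which Step 3(b) never stops. Its *history* lists the answers and the choices of Step 3(d) in all non-challenge rounds. A history determines the queries, and hence the lists, weights and scores of *both* worlds. On a given history, the worlds differ only in block $j^*$, and we omit this index below. The true view is obtained by running `AboveThreshold` on the scores of the free run, cutting the history at the stopping time, and post-processing.

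*Step 1: on every history, the scores differ by at most $1/2$.* In case (R), take the optimal $W$ of one world and set the rows and columns of the affected teachers to zero. The result is feasible in the other world, and $\|\mathbf 1-W\|_M^2$ grows by at most $4q$.

In case (Q), a matrix feasible for the longer list is feasible for the shorter one. Conversely, adding one point raises $\|\Sigma_Q(W)\|$ by at most $1$, because the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Scaling $W$ by $1-1/\Lambda$ restores feasibility and raises $\|\mathbf 1-W\|_M^2$ by at most $2/\Lambda\le4q$.

*Step 2: the list represents the whole stream.* For either world, let $Q^{(t)}$ be the list at the start of round $t$. Let $z_t=z(x_t)$, with $z_t=0$ in the challenge round. A non-challenge query joins the list with probability $1/(gk)$, by a coin tossed after the query is chosen. Apply the second inequality of Lemma 4.1 to the matrices $\mathbb 1[x_t\text{ joins}]\,z_tz_t^\top/M$, with $\tau=2L$. In the free run of either world, except with probability $2e^{-L}$, the votes and lists of both worlds satisfy
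$$\sum_{s<t}\langle\chi,z_s\rangle_M^2\le2gk\sum_{x\in Q^{(t)}}\langle\chi,z(x)\rangle_M^2+4gkL\|\chi\|_M^2\qquad\text{for all }\chi\tag{4}$$
in every round $t$.

Let $\nu$ be the first round $t$ in which, for some world, $\kappa_t>40L$ or (4) fails. Set $\nu=T+1$ if there is no such round. Whether $\nu\le t$ is determined by the history before round $t$.

*Step 3: on every history, the noiseless answers before round $\nu$ are close.* Let $t^*=\nu-1$ and fix one world. Write $W_t$ and $\pi_t$ for its matrix and weights in round $t$. For $t\le t^*$ we have $\|\mathbf 1-W_t\|_M^2\le320qL=1/400$.

For $s\le s'\le t^*$, both $W_s$ and $W_{s'}$ are feasible for $Q^{(s)}$. By (4) and Claim B.4(b), every zero-sum $\chi$ supported on $G(W_s)\cup G(W_{s'})$ satisfies
$$\sum_{t\le s}\langle\chi,z_t\rangle_M^2\le\Lambda'\|\chi\|_M^2,\qquad\Lambda'=32gk\Lambda+4gkL+1.\tag{5}$$
The last summand of $\Lambda'$ covers round $s$ itself. Also, $W_s$ is the projection of $\mathbf 1$ onto a convex set containing $W_{s'}$, so
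$$\|W_s-W_{s'}\|_M^2\le\|\mathbf 1-W_{s'}\|_M^2-\|\mathbf 1-W_s\|_M^2.\tag{6}$$

Dyadic intervals $[s,s')\subseteq[1,t^*)$ have at most $2L$ different lengths, and each interval $[t,t^*)$ is a disjoint union of at most $4L$ of them. Telescope $\pi_t-\pi_{t^*}$ along this union. By Cauchy–Schwarz, (5) and Claim B.4(a),
$$\sum_{t\le t^*}\langle\pi_t-\pi_{t^*},z_t\rangle_M^2\le4L\sum_{[s,s')}\sum_{t\le s}\langle\pi_s-\pi_{s'},z_t\rangle_M^2\le576L\Lambda'\sum_{[s,s')}\|W_s-W_{s'}\|_M^2\le3L^2\Lambda'.$$
The last step holds because, by (6), the intervals of any one length contribute at most $1/400$.

Let $H$ be the set of unaffected teachers that lie in $G(W_{t^*})$ in both worlds. Then $|H|\ge3M/5-2qM\ge M/2$. Let $\pi_H$ equal $M/|H|$ on $H$ and $0$ elsewhere. In each world, $\pi_{t^*}-\pi_H$ sums to zero, is supported on $G(W_{t^*})$, and has norm at most $2$. So (5) gives
$$\sum_{t\le t^*}\langle\pi_{t^*}-\pi_H,z_t\rangle_M^2\le4\Lambda'.$$
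The numbers $\langle\pi_H,z_t\rangle_M$ are the same in both worlds. By the triangle inequality, the noiseless answers in the non-challenge rounds before $\nu$ are at Euclidean distance at most
$$\frac{2(\sqrt3L+2)\sqrt{\Lambda'}}k=O\Big(L^3\sqrt{K_1gB/k}\Big)\le\frac1{32L},\tag{7}$$
where we used (2) and took $K_0$ large.

*Step 4: conclusion.* Modify the free run by setting the noiseless answer to $0$ from round $\nu$ onwards. By (7) and Lemma 2.1, the modified histories are $(1,e^{-L})$-indistinguishable. Given a history, the stopping times are $(1,0)$-indistinguishable by Step 1. So the modified views are $(2,e^{-L})$-indistinguishable.

Couple the true and modified runs of one world using the same randomness. Their views agree unless $\nu\le T$ and `AboveThreshold` has not stopped by round $\nu$. If (4) holds and $\nu\le T$, then this world's score in round $\nu$ exceeds $40L-1$. That forces a stop whenever all Laplace variables have absolute value at most $8L$. The two views therefore differ with probability at most $3e^{-L}$.

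Including the choice of seeds, the total additive term is at most $(5+3e^2)e^{-L}\le\delta$. ∎

**Proof of Claim 5.3.** A challenge record is retained with probability $1/g$. A challenge query is appended to a list with probability $1/g$, and this choice can be drawn before the interaction starts. In both cases the law of the view is
$$V_b=(1-1/g)\,V_\bot+(1/g)\,V_b',$$
where $V_\bot$ is the law when the challenge is not used. It does not depend on $b$, since the answer to a challenge query is hidden. Averaging Claim D.1 over the remaining choices gives $V'_b(E)\le e^2V_\bot(E)+\delta$. Hence
$$V_0(E)\le\Big(1+\frac{e^2}{g-1}\Big)\Big(1-\frac1g\Big)V_\bot(E)+\delta\le e^\varepsilon V_1(E)+\delta,$$
and symmetrically. ∎

## E Proof of Theorem 5.1

**Parameters.** We have $2^R\le2\log_2n^*=O(\lambda)$. Hence $1/\eta_i=O(\lambda^{13}/\alpha)$ and $n^*\le n_R\le(n^*)^2n_0$. Every call to `FastPhase` has $L=O(\lambda+\ln K_2)$ and
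$$n_i^2/n_{i+1}\ge K_2\,d\lambda^{23}/(\alpha\varepsilon^2).$$
So (1) holds in every call when $K_2$ is large.

**Privacy.** Apply Lemma 3.1, using Claim 5.3 and Theorem 3.2. Each member of the chain has privacy parameter $\varepsilon/2$, and their additive terms sum to $\delta/2$. Rounding is post-processing.

**Accuracy.** Consider an ideal execution in which every call to `FastPhase` answers by the rule $P(x)+N_t$. Call phase $i$ *sound* if its function $P$ satisfies Theorem 5.2(a). This is determined before its first query.

Condition on a sound $P$. The queries and rounded answers of phase $i$ are then i.i.d., with noise rate at most $6400\eta_i+2e^{-2L}\le\eta_{i+1}$. So for $i+1<R$, the probability that phase $i$ is sound and the conclusion of Theorem 5.2 fails in phase $i+1$ is at most $\beta/(2R)$. Phase $0$ also fails with probability at most $\beta/(2R)$. Since $\eta_R=\alpha/256$, Theorem 3.2 bounds by $\beta/2$ the probability that phase $R-1$ is sound and `SelfDistill` fails.

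With probability at least $1-\beta$ none of these events occurs. By Theorem 5.2(b), the true execution then equals the ideal one. Its hypotheses have error at most $6400\eta_i\le\alpha$ in phase $i$, and at most $\alpha$ afterwards.

**Running time.** Every call to `FastPhase` has size polynomial in $n_0$. Each phase of `SelfDistill` answers eight times as many queries as it has records. Frank–Wolfe computes the votes and the least squares solutions in polynomial time.

Step 3(a) is an explicit bounded semidefinite program of polynomial size, whose feasible set contains the cube $[0,1/T]^{M\times M}$. We return $\mathbf 1$ when it is feasible, so the accuracy analysis is unchanged. Otherwise we use the ellipsoid method to find a matrix with entries in $[0,1]$ within $T^{-2}$ of the optimum.

This approximation changes each score by at most $1/4$, and adds $O(T^{-3/2})$ to the distance in (7). The scores of the two worlds then differ by at most $1$, the score in round $\nu$ still exceeds $40L-1$, and the distance is at most $1/(16L)$. These are the only bounds needed in Step 4 of Claim D.1. ∎

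## F Proof of Theorem 6.1

Let $\ell_0\ge64$ be the largest power of two not exceeding $1/(16\varepsilon)$. Let $s\ge\ell_0$ be the largest power of two not exceeding $\ell_0^{3/2}/8$. Put $\gamma=20\alpha$ and
$$n=\lceil2sd/\gamma\rceil=\Omega\big(d/(\alpha\varepsilon^{3/2})\big).$$
Suppose that a predictor $\mathcal A$ uses at most $n$ examples. We may assume it takes exactly $n$, and we consider its first $n$ answers. Its input then has $2n$ *slots*: $n$ records and $n$ queries.

**Step 1: reduction to order.** For a set of $2n$ natural numbers, tabulate the probability of each answer vector, for each assignment of these numbers to slots and each labeling of the records. Color the set by this table, rounded to multiples of $1/j$. By Ramsey's theorem there is an infinite homogeneous set $H_j\subseteq\mathbb N$. Along a subsequence of $j$, the tables converge. The limit defines a randomized map $\mathcal A^*$ on inputs with distinct real points, which depends only on their order and the training labels.

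If two such inputs differ in one slot, the answers of $\mathcal A^*$ in the other slots are $(\varepsilon,\delta)$-indistinguishable. Indeed, the at most $2n+1$ points involved embed in $H_j$ with their order preserved, and the privacy inequalities pass to the limit.

Now draw all points uniformly from $(0,1]$. Let the target start at $0$ and switch at the points $(2i-1)\gamma/(2d)$, for $i\le d$. We claim that
$$\mathbb E\big[\text{number of mistakes of }\mathcal A^*\text{ on queries in }(0,\gamma]\big]\le n(\alpha+\beta\gamma).\tag{8}$$
To see this, map each point $x$, and each switching point, to the $\lceil Dx\rceil$-th element of $H_j$. This gives a distribution on $\mathbb N$ and a target in $C_d$. As $D\to\infty$, the map preserves distinctness, labels and membership in $(0,\gamma]$ with probability $1-o(1)$. On the image of $(0,\gamma]$, a hypothesis of $\mathcal A$ errs on measure at most $\alpha$ with probability $1-\beta$, and on measure at most $\gamma+o(1)$ always. Let $D\to\infty$ and then $j\to\infty$.

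**Step 2: the answers vary slowly.** Fix labels for the ranks $1,\dots,2n$, and assign the ranks to slots uniformly at random. Let $A_r=0$ if rank $r$ is a record. If it is a query, let $A_r=+1$ or $-1$ according as its answer is $1$ or $0$. For a set $S$ of ranks, write $A_S=\sum_{r\in S}A_r$. Let $V_\ell$ be the maximum of $\mathbb E(A_S-A_{S'})^2$ over all labelings and all adjacent intervals $S,S'$ of $\ell$ ranks each. Clearly $V_1\le4$.

Take four consecutive intervals $S_1,\dots,S_4$ of length $\ell\le\ell_0/2$, and put $D_{ab}=\mathbb E(A_{S_a}-A_{S_b})^2$. We claim that for all $a<b$ and $a'<b'$,
$$D_{ab}\le(1+8\ell\varepsilon)D_{a'b'}+32\ell^3\delta.\tag{9}$$
Let $\varphi$ be a permutation of the ranks that fixes those outside the four intervals and maps $S_a\cup S_b$ increasingly onto $S_{a'}\cup S_{b'}$. Compare an assignment $\rho$ of slots to ranks with $\varphi\circ\rho$. Call a slot *moving* if $\rho$ places it in one of the two intervals other than $S_a$ and $S_b$. All other slots keep their relative order.

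We can thus pass from the first input to one that is order-isomorphic to the second, by replacing the $2\ell$ moving slots one at a time and correcting at most $2\ell$ other training labels. The answers in the non-moving slots are therefore $(4\ell\varepsilon,4\ell e^{4\ell\varepsilon}\delta)$-indistinguishable. The two squared differences are the same function of these answers, with values in $[0,4\ell^2]$. Averaging over $\rho$ and using $e^{4\ell\varepsilon}\le1+8\ell\varepsilon\le2$ proves (9).

Next use the identity
$$\mathbb E(A_{S_1}+A_{S_2}-A_{S_3}-A_{S_4})^2=D_{13}+D_{14}+D_{23}+D_{24}-D_{12}-D_{34}.$$
By (9), bound the first two terms through $D_{12}$ and the next two through $D_{34}$. This gives
$$\frac{V_{2\ell}}{2\ell}\le(1+16\ell\varepsilon)\frac{V_\ell}\ell+64\ell^2\delta.$$
Iterate over $\ell=1,2,4,\dots,\ell_0/2$. Since $16\ell_0\varepsilon\le1$ and $\delta\le\varepsilon^2$, we obtain $V_{\ell_0}\le5e\,\ell_0\le16\ell_0$.

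At larger scales, the identity $t_1+t_2-t_3-t_4=(t_1-t_2)+2(t_2-t_3)+(t_3-t_4)$ gives $\sqrt{V_{2\ell}}\le4\sqrt{V_\ell}$. Hence
$$\sqrt{V_s}\le(s/\ell_0)^2\cdot4\sqrt{\ell_0}\le s/2.\tag{10}$$

**Step 3: counting mistakes.** Return to the random input of Step 1. The intervals of radius $\gamma/(2d)$ around the $d$ switching points partition $(0,\gamma]$. Each half of such an interval receives at least $2s$ points in expectation. By the Chernoff bound, both halves receive at least $s$ points with probability at least $1-2e^{-s/4}>0.99$.

Condition on the unordered set of all points, so that the assignment to slots is uniform. Consider a switching point for which both halves have at least $s$ points. Let $S^+$ and $S^-$ be the $s$ nearest ranks on the side labeled $1$ and on the side labeled $0$. Each rank is a query with probability $1/2$. By (10), the expected number of mistakes in $S^+\cup S^-$ is
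$$\tfrac12\big(s-\mathbb E[A_{S^+}-A_{S^-}]\big)\ge s/4.$$
So the left side of (8) is at least $0.99\,ds/4>0.24\,ds$. Its right side is at most $2.02\,ds\,(1/20+1/16)<0.23\,ds$, a contradiction. ∎
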